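# Inverse optimization in countably infinite linear programs without strong duality or dual bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse of a countably infinite linear program seeks costs, within a given box, that make a given solution optimal and are nearest to nominal costs in a weighted absolute sum metric. Ghate approximated this problem by finite-dimensional linear programs, assuming strong duality and a uniform bound on the dual variables. We remove both assumptions for programs with finitely many non-zero entries in each row and column and with costs in a Banach sequence lattice. An explicit two-parameter family of finite linear programs solves every instance in two successive limits. One fixed sequence from this family converges whenever some optimal cost vector has a dual certificate. No deterministic method that reads finitely many data per step solves every instance in one limit, even when there is no duality gap. For discounted non-stationary Markov decision processes with finitely many states and actions, we obtain exactly feasible costs and an error bound on the optimal value that is tight within a factor of two.

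**Keywords:** infinite-dimensional optimization; inverse optimization; duality gaps; non-stationary Markov decision processes

## 1 Introduction

A countably infinite linear program (CILP) is a linear program (LP) whose variables and constraints are both indexed by the natural numbers. CILPs model planning over an unbounded horizon, flows in infinite networks, and non-stationary Markov decision processes (MDPs) [10, 11, 17]. Their finite truncations have been studied extensively for the forward problem. For instance, Kuntz et al. [15] obtain convergence and error bounds when a moment bound on the feasible solutions is known.

In inverse optimization, a feasible solution $x^*$ is observed, and nominal costs $c^*$ are to be changed as little as possible so that $x^*$ becomes optimal. Ahuja and Orlin [1] used duality to write the inverse of a finite LP as another LP. Ghate [7] extended this approach to CILPs and proved solution and value convergence for a sequence of finite truncations. Later work treated infinite networks [16], semi-infinite LPs [8], and conic programs in Banach spaces [9], again through duality; see the survey [3]. To our knowledge, Theorem 4.6 of [7] remains the most general convergence theorem for inverse CILPs.

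That theorem has two hypotheses. Strong duality, with dual attainment, must hold for every cost vector. In addition, the feasible solutions of all the truncations, including their dual variables, must lie in one compact set. The first hypothesis can fail in very simple CILPs. The second can fail in a discounted MDP unless bounds on the dual variables are inserted by hand, and the truncations can then converge to a wrong value (Proposition 6.2).

We dispense with both hypotheses. As in [7], each row and column of the constraint matrix has finitely many non-zero entries, and the new costs are confined to a box. We take the cost space to be a Banach sequence lattice, such as a weighted $l_p$ space. Our finite LPs have a horizon $n$ and a tolerance $1/k$. The main result, Theorem 4.5, has three parts.

1. On every instance, letting $n\to\infty$ and then $k\to\infty$ recovers the optimal value, and optimal costs when they exist.
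2. If some optimal cost vector has a dual certificate, the single sequence $n=k^2$ converges. No bound on the dual variables is used.
3. If the box contains the origin and that certificate is dominated by a multiple of the box, tolerance zero gives exactly feasible costs with an explicit error bound.

We then show that two limits are necessary in the first part, and that $n$ must grow superlinearly in $k$ in the second. Finally, we apply the method to non-stationary MDPs, for which [7] proved convergence without an error bound.

Several ingredients have precedents. Describing optimality by approximate multipliers goes back to Duffin [4] and underlies the sequential multiplier rules of [2, 14, 18]. Here we also need the perturbed costs to stay in one compact box, which we achieve by taking convex combinations as in Mazur's lemma. Zero terminal prices are customary in forward truncations [11, 17], and our linear cutoff of the prices is a form of Cesàro averaging. Counting the limits that a computation needs follows Hansen [12]. Proofs are given in the supplementary material after the references.

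## 2 Review of duality in CILPs

We use the framework of Ghate [6, 7]. The symbol $\triangleq$ marks a definition. Sequences converge in the product topology, and inequalities and absolute values are taken coordinatewise. We write $z\cdot x\triangleq\sum_j z_jx_j$. The sequence $z^{[m]}$ is $z$ with all coordinates beyond $m$ set to zero, and finite vectors are identified with sequences by appending zeros.

The cost space $Z$ is a *Banach sequence lattice*. That is, it is a Banach space of real sequences that contains the finitely supported ones, and $z\in Z$, $|z'|\le|z|$ imply $z'\in Z$, $\|z'\|\le\|z\|$. An arbitrary sequence space is allowed in [7]; Remark 4.6 shows that no instance covered by the convergence theorem there is lost.

Let $A=(a_{ij})$ have finitely many non-zero entries in each row and each column, and let $b\in\Re^{\mathbb N}$. Let $X$ consist of the sequences $x$ such that

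**C1.** $c\cdot x$ converges for all $c\in Z$.

Let $Y$ consist of the sequences $y$ such that

**C2.** $b\cdot y$ converges; and

**C3.** $\sum_{i,j}|a_{ij}x_jy_i|<\infty$ for all $x\in X$.

For $d\in Z$, the primal and dual problems are

$$(P_d)\quad V(P_d)=\inf\{d\cdot x: Ax=b,\ x\ge0,\ x\in X\},$$

$$(D_d)\quad V(D_d)=\sup\{b\cdot y: A^Ty\le d,\ y\in Y\}.$$

The feasible region of $(P_d)$ is denoted by $F$.

**Theorem 2.1. Weak duality and complementary slackness:** (Ghate [7, Theorems 2.1 and 2.2]) *If $x\in F$ and $y$ is feasible to $(D_d)$, then $d\cdot x\ge b\cdot y$. Equality holds if and only if $x_j(d_j-(A^Ty)_j)=0$ for all $j$.*

Define $\|x\|_*\triangleq\sup\{z\cdot x: z\text{ finitely supported},\ \|z\|\le1\}$. We need three routine facts.

**Lemma 2.2.**

1. *We have $X=\{x:\|x\|_*<\infty\}$, and $\sum_j|z_jx_j|\le\|z\|\|x\|_*$ for $z\in Z$, $x\in X$. The set $\{x:\|x\|_*\le1\}$ is compact.*
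2. *If $y\in Y$, then $\sup_m\|(|A|^T|y|)^{[m]}\|<\infty$.*
3. *The space $Z$ has an equivalent lattice norm whose restriction to each $\Re^m$ is polyhedral.*

We assume from now on that the norm has the last property, as the usual norms of $l_1$ and $l_\infty$ do.

By choosing them alternately, we can fix integers $0=N_0<N_1<\cdots$ and $0=M_0<M_1<\cdots$ such that the first $N_n$ rows of $A$ vanish beyond column $M_n$, and the first $M_n$ columns vanish beyond row $N_{n+1}$. Row $i$ has *stage* $r(i)=n$ if $N_{n-1}<i\le N_n$. Column $j$ has stage $t(j)=n$ if $M_{n-1}<j\le M_n$. Then

$$a_{ij}\ne0\quad\Longrightarrow\quad r(i)\in\{t(j),\,t(j)+1\}.\tag{1}$$

## 3 Inverse optimization formulation

An *instance* consists of the above data, a solution $x^*\in F$, nominal costs $c^*\in Z$, bounds $l\le u$ in $Z$, and weights $w\ge0$ with $\sum_jw_j|z_j|<\infty$ for all $z\in Z$. Put

$$\mathcal C\triangleq\{d:l\le d\le u\},\qquad \mathcal D\triangleq\{d\in Z: d\cdot(x-x^*)\ge0\text{ for all }x\in F\}.$$

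The costs in $\mathcal D$ are called *inverse feasible*. The inverse problem is

$$(\mathrm{INV})\quad R\triangleq\inf\{f(d):d\in\mathcal D\cap\mathcal C\},\qquad f(d)\triangleq\sum_{j=1}^\infty w_j|c_j^*-d_j|.$$

Infeasible minimization problems have value $\infty$. Let $f_n$ be the sum of the first $M_n$ terms of $f$, and let $\tau_n\triangleq\sum_{j>M_n}w_j|c_j^*|$, which tends to zero.

The box $\mathcal B\triangleq\{d:|d|\le\max(|l|,|u|)\}$ is a compact subset of $Z$. By dominated convergence, $f$ and the maps $d\mapsto d\cdot x$, $x\in X$, are continuous on $\mathcal B$, and $f_n\to f$ uniformly there. Hence (INV) has an optimal solution whenever $R<\infty$.

We call $y\in Y$ a *certificate* for $d$ if $(A^Ty)_j\le d_j$ for all $j$, with equality when $x_j^*>0$. By Theorem 2.1, $d$ has a certificate exactly when $d\in\mathcal D$, $V(P_d)=V(D_d)$, and $(D_d)$ has an optimal solution. The reformulation of (INV) in [7] has value

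$$U\triangleq\inf\{f(d): d\in\mathcal C\text{ has a certificate}\}\ \ge\ R.$$

Its truncation is, in our indexing,

$$(\mathrm G^n)\quad G_n\triangleq\min f_n(d)$$

$$\sum_{i=1}^{N_{n+1}}a_{ij}y_i\le d_j,\ \text{ with equality if }x_j^*>0,\qquad l_j\le d_j\le u_j,\qquad j\le M_n.$$

Assumption 3.2 of [7] imposes, for every $d\in Z$, conditions under which $(P_d)$ and $(D_d)$ are solvable with equal values. It therefore implies

**SD.** Every $d\in\mathcal D\cap\mathcal C$ has a certificate.

The second hypothesis of [7], whose label we keep, is

**C7.** All problems $(\mathrm G^n)$ are feasible, and their feasible solutions lie in one box $\{(y,d):|y|\le\gamma,\ |d|\le\delta\}\subseteq Y\times Z$.

**Theorem 3.1.** (Ghate [7, Theorem 4.6]) *Under Assumption 3.2 of [7] and C7, $G_n\to R$. Any sequence of optimal solutions to the problems $(\mathrm G^n)$ has accumulation points, and each consists of an optimal solution to (INV) and a certificate for it.*

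We first identify what these truncations compute in general. Let $\mathcal D_0\supseteq\mathcal D$ be the set of $d\in Z$ with $d\cdot(x-x^*)\ge0$ for all $x\in F$ that differ from $x^*$ in finitely many coordinates.

**Proposition 3.2.** *For every instance, $G_n$ increases to $\inf\{f(d):d\in\mathcal D_0\cap\mathcal C\}$. In particular, $G_n\le R$.*

Thus $(\mathrm G^n)$ detects only finite deviations from $x^*$. A method that works in general must also detect permanent ones.

## 4 A convergent solution algorithm

We make three changes to $(\mathrm G^n)$. The terminal prices are set to zero, the optimality conditions are allowed a tolerance, and late costs may shrink toward zero. For $n\in\mathbb N$ and $k\in\{1,\dots,n\}\cup\{\infty\}$, with $1/\infty=0$, define

$$(\mathrm{INV}^{n,k})\quad R_{n,k}\triangleq\min f_n(d)$$

$$\sum_{i=1}^{N_n}a_{ij}y_i+\sigma_j+e_j=d_j,\qquad \sigma_j\ge0,\qquad j\le M_n,\tag{2}$$

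$$x^*\cdot\sigma+\|e\|\le1/k,\tag{3}$$

$$l_j\le d_j\le u_j,\qquad j\le M_n,\ t(j)\le k,\tag{4}$$

$$\min(l_j,0)\le d_j\le\max(u_j,0),\qquad j\le M_n,\ t(j)>k.\tag{5}$$

The variables are $y\in\Re^{N_n}$ and $d,\sigma,e\in\Re^{M_n}$. After the usual splitting of absolute values, this is a finite LP.

Let $\mathcal F_{n,k}\subseteq\mathcal B$ be the set of its feasible vectors $d$. On this set $f=f_n+\tau_n$. Appending zeros to all variables and using (1) shows that

$$\mathcal F_{n,k}\subseteq\mathcal F_{n+1,k}\qquad(k\le n).\tag{6}$$

A *schedule* is a sequence of integers $n(k)\ge k$. We call it *convergent* for an instance if the following holds.

- If $R=\infty$, then $(\mathrm{INV}^{n(k),k})$ is infeasible for all large $k$.
- If $R<\infty$, then $R_{n(k),k}\to R$. Moreover, any sequence of optimal cost vectors of these LPs has accumulation points, and all of them solve (INV).

**Lemma 4.1.** *If $d^\nu\in\mathcal F_{n_\nu,k_\nu}$ and $n_\nu\ge k_\nu\to\infty$, then all accumulation points of $(d^\nu)$ lie in $\mathcal D\cap\mathcal C$. If $0\in\mathcal C$, then $\mathcal F_{n,\infty}\subseteq\mathcal D\cap\mathcal C$ for all $n$.*

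**Corollary 4.2.** *Every schedule satisfies $\liminf_kR_{n(k),k}\ge R$. It is convergent if $\limsup_kR_{n(k),k}\le R$.*

The next lemma takes the place of strong duality.

**Lemma 4.3.** *For each $d\in\mathcal D\cap\mathcal C$ and $k\in\mathbb N$, there are $n\ge k$ and $g\in\mathcal F_{n,k}$ with $g_j=d_j$ for $j\le M_k$.*

When a certificate exists, we can say how large $n$ must be. Define

$$\zeta_j(y)\triangleq-\sum_{i:\,r(i)=t(j)+1}a_{ij}y_i.$$

This is the contribution of next-stage prices to column $j$. For $\kappa>0$, put $\theta\triangleq\kappa/(1+\kappa)$.

**Lemma 4.4.** *Let $(y,d)$ be feasible to $(\mathrm G^n)$.*

1. *If $\|\zeta(y)^{[M_n]}\|\le\Gamma$ and $n\ge(\Gamma+1)k$, then some $g\in\mathcal F_{n,k}$ has $g_j=d_j$ for $j\le M_k$.*
2. *If $\kappa l_j\le\zeta_j(y)\le\kappa u_j$ for $j\le M_n$, then some $g\in\mathcal F_{n,\infty}$ has $|g_j-d_j|\le(u_j-l_j)\theta^{\,n+1-t(j)}$ for $j\le M_n$.*

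**Theorem 4.5. Solution and value convergence:**

1. *For every instance,*
$$\lim_{k\to\infty}\lim_{n\to\infty}R_{n,k}=R.$$
*There are integers $n_k$, depending on the instance, such that every schedule with $n(k)\ge n_k$ is convergent. If $R<\infty$ and $d^k$ is an accumulation point, as $n\to\infty$, of optimal cost vectors of $(\mathrm{INV}^{n,k})$, then all accumulation points of $(d^k)$ solve (INV).*

2. *If $n(k)/k\to\infty$, then*
$$R\le\liminf_kR_{n(k),k}\le\limsup_kR_{n(k),k}\le U.$$
*Such a schedule is therefore convergent whenever $U=R$. This is the case if some optimal solution to (INV) has a certificate, and it is the case under SD.*

3. *Suppose that $0\in\mathcal C$ and that some optimal solution to (INV) has a certificate $y$ with $\kappa l\le\zeta(y)\le\kappa u$ for some $\kappa>0$. Then $(\mathrm{INV}^{n,\infty})$ is feasible, each of its optimal cost vectors $\hat d$ lies in $\mathcal D\cap\mathcal C$, and*
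$$0\le f(\hat d)-R\le\Delta_n\triangleq\sum_{j\le M_n}w_j(u_j-l_j)\theta^{\,n+1-t(j)}+\tau_n,$$
*where $\Delta_n\to0$. If an optimal solution to $(\mathrm G^n)$ also satisfies these bounds on $\zeta$ for $j\le M_n$, then $G_n\le R\le f(\hat d)\le G_n+\Delta_n$.*

The proof rests on the fact that zero terminal prices make (2) a valid argument against every deviation from $x^*$, finite or not. This gives Lemma 4.1 and the lower bounds. For the upper bounds we must reproduce an optimal cost vector on more and more stages. Lemma 4.3 does so by compactness of the normalized deviations and a finite minimax argument. Lemma 4.4 does so explicitly, by lowering the prices to zero gradually. A linear decline spreads the error evenly over the stages, and a geometric decline lets the box absorb it.

The LP in part 3 does not involve $\kappa$. If $Z=l_\infty$ and $\sup_jl_j<0<\inf_ju_j$, then Lemma 2.2 shows that every certificate satisfies the required bounds for some $\kappa$.

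**Remark 4.6.** Under the hypotheses of Theorem 3.1, part 2 yields the full conclusion of that theorem for our LPs.

First, the prices also converge along subsequences. Fix $m$. By (3), an optimal solution to $(\mathrm{INV}^{n(k),k})$ violates the constraints of $(\mathrm G^m)$ by $O(1/k)$. By Hoffman's error bound for linear inequalities [13], its distance from the feasible set of $(\mathrm G^m)$, in the variables of that problem, tends to zero. Under C7 the prices therefore have accumulation points. These satisfy $|y|\le\gamma$ and certify the corresponding limiting costs.

Second, $Z$ may then be any sequence space. Replace $l,u$ by $\max(l,-\delta),\min(u,\delta)$, which leaves $\mathcal D\cap\mathcal C$ unchanged and gives $\mathcal B\subseteq Z$. With $v\triangleq|A|^T\gamma$, use
$$\|e\|\triangleq\inf\{\alpha\ge0:|e|\le\alpha v\},\qquad \|x\|_*\triangleq v\cdot|x|.$$
By C3, $\|x\|_*<\infty$ on $X$. Also $|e\cdot x|\le\|e\|\|x\|_*$ when $\|e\|<\infty$, and $\|\zeta(y)\|\le1$ for every certificate of a vector in $\mathcal C$. The proof of part 2 uses nothing else from Lemma 2.2.

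## 5 Necessity of the conditions

A *finite-data method* is a deterministic procedure that produces an infinite sequence of outputs, each after reading finitely many entries of $(A,b,x^*,c^*,l,u,w)$. It may choose these entries adaptively and perform arbitrary computations on them. Solving $(\mathrm G^n)$, or solving $(\mathrm{INV}^{n(k),k})$ along an adaptively chosen schedule, is such a method.

**Theorem 5.1. Two limits are necessary:** *There is a family of instances with $Z=l_\infty$, $\mathcal C=[-1,1]^{\mathbb N}$, $R\in\{0,1\}$, and common $A,c^*,w$, in which $V(P_d)=V(D_d)$ for all $d\in Z$, and for which the following holds. No finite-data method has outputs converging to $R$ on every member. No finite-data method has outputs in $\mathcal C$ whose accumulation points all solve (INV) on every member.*

Thus the iterated limit in Theorem 4.5(1) cannot be replaced by a single limit, even with different LPs. Nor can SD in Theorem 4.5(2) be weakened to the absence of a duality gap. The growth condition on the schedule is also exact.

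**Proposition 5.2.** *For $Z=l_\infty$, a schedule is convergent for all instances satisfying SD, and all choices of stages, if and only if $n(k)/k\to\infty$.*

## 6 Application to non-stationary Markov decision processes

Consider an MDP with finite state and action sets, transition probabilities $p_n(s'|s,a)$ in period $n$, and discount factor $0<\lambda<1$. For positive summable $q_n(s)$, its CILP [7, 10] has non-negative variables $x_n(s,a)$ and constraints

$$\sum_ax_n(s,a)-\lambda\sum_{s',a}p_{n-1}(s|s',a)x_{n-1}(s',a)=q_n(s),$$

where the second sum is absent for $n=1$. Here $Z=l_\infty$, $X=l_1$, and the stages are the periods. Let $x^*$ be the flow of a deterministic Markovian policy $\pi$. Let $\mathcal C=\{d:|d|\le\bar c\}$ with $\bar c>0$, and let $c^*\in\mathcal C$. Inverse stationary MDPs were studied in [5].

Write $(p_ny)(s,a)\triangleq\sum_{s'}p_n(s'|s,a)y(s')$. As shown in [7, Section 5], Assumption 3.2 of that paper holds, and $d\in\mathcal D$ if and only if some bounded $y$ satisfies

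$$y_n(s)-\lambda(p_ny_{n+1})(s,a)\le d_n(s,a),\quad\text{with equality if }a=\pi_n(s),\tag{7}$$

for all $n,s,a$. This $y$ is the cost-to-go of $\pi$, so $|y|\le\bar c/(1-\lambda)$ when $d\in\mathcal C$.

Let $(\mathrm Q^N_\beta)$ be the problem of minimizing $f_N(d)$ subject to (7) and $|d_n|\le\bar c$ for $n\le N$, and to $|y_{N+1}|\le\beta$. For $\beta=\bar c/(1-\lambda)$, this is the $N$-horizon problem of [7]; denote its value by $\underline R_N$. We use $\beta=\bar c$ instead. Given an optimal solution $(\hat y,\hat d)$ to $(\mathrm Q^N_{\bar c})$, extend it by

$$\hat d_{N+1}(s,a)\triangleq\hat y_{N+1}(s),\qquad \hat d_n\triangleq0,\quad\hat y_n\triangleq0\quad(n>N+1).$$

Finally, put

$$W_n\triangleq\sum_{s,a}w_n(s,a),\qquad E_N\triangleq\sum_{n\le N}W_n\lambda^{N+2-n}+\sum_{n>N}W_n.$$

**Theorem 6.1. Error bounds:**

1. *The costs $\hat d$ lie in $\mathcal D\cap\mathcal C$, and*
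$$\underline R_N\le R\le f(\hat d)\le\underline R_N+2\bar cE_N.$$
2. *For any $N$, $\lambda$, $\bar c$, and summable $W_n\ge0$, there are two instances with three states and two actions whose optimal values differ by at least $\bar cE_N$. They have the same policy, the same $q$, and the same weights, with period totals $W_n$. Their nominal costs and transition probabilities agree in periods $1,\dots,N$.*

The estimate $\underline R_N+\bar cE_N$ is thus within $\bar cE_N$ of $R$. No rule that sees only $N$ periods of costs and transition probabilities can guarantee an error below $\bar cE_N/2$.

The bound on $y_{N+1}$ in [7] comes from the cost-to-go interpretation and is not part of the general truncation $(\mathrm G^n)$. It cannot be omitted, so C7 cannot simply be deleted from Theorem 3.1.

**Proposition 6.2.** *There is a three-state MDP for which $G_n=0$ for all $n$, although $R>0$.*

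## Supplementary material: proofs

### Proof of Lemma 2.2

Let $\mathbf 1_j$ be the $j$th unit sequence. The lattice property gives $|z_j|\|\mathbf 1_j\|\le\|z\|$, so coordinates are continuous on $Z$. Changing signs does not alter either norm. Since truncation does not increase $\|\cdot\|$, the restrictions of $\|\cdot\|$ and $\|\cdot\|_*$ to $\Re^m$ are dual norms.

*Part 1.* For $x\in X$, the continuous functionals $z\mapsto z^{[m]}\cdot x$ are pointwise bounded on $Z$. The uniform boundedness principle gives $\|x\|_*<\infty$. Conversely, if $\|x\|_*<\infty$, changing the signs of $z^{[m]}$ gives $\sum_{j\le m}|z_jx_j|\le\|z\|\|x\|_*$ for all $m$, so $x\in X$. The set $\{\|x\|_*\le1\}$ is an intersection of closed half-spaces, and $|x_j|\le\|\mathbf 1_j\|$ on it. It is therefore compact.

*Part 2.* Put $v\triangleq|A|^T|y|$, and suppose that the norms $\|v^{[m]}\|$ are unbounded. Then there are finitely supported $x^\nu\ge0$ with $\|x^\nu\|_*\le1$ and $v\cdot x^\nu\ge4^\nu$. The coordinatewise sum $x\triangleq\sum_{\nu\ge1}2^{-\nu}x^\nu$ has $\|x\|_*\le1$ and $v\cdot x=\infty$. This contradicts C3.

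*Part 3.* Let $S_m$ be a sufficiently fine finite net in the dual unit ball of $\Re^m$. Then $\psi_m(z)\triangleq(1+1/m)\max_{x\in S_m}|x|\cdot|z|$ is a polyhedral lattice norm on $\Re^m$ with
$$\Big(1+\frac1{m+1}\Big)\|z\|\le\psi_m(z)\le\Big(1+\frac1m\Big)\|z\|.$$
The lattice norm $\max\{\|z\|,\sup_m\psi_m(z^{[m]})\}$ lies between $\|z\|$ and $2\|z\|$. On $\Re^m$ it equals $\max_{m'\le m}\psi_{m'}(z^{[m']})$, which is polyhedral. ∎

### Proof of Proposition 3.2

Fix $d\in\mathcal C$. By Farkas' lemma, some $y$ makes $(y,d^{[M_n]})$ feasible to $(\mathrm G^n)$ if and only if $d\cdot h\ge0$ for every $h\in\Re^{M_n}$ such that $Ah=0$ and $h_j\ge0$ whenever $x_j^*=0$. These $h$ are exactly the positive multiples of the differences $x-x^*$, where $x\in F$ agrees with $x^*$ beyond $M_n$.

The sets $\mathcal K_n$ of such $d$ are therefore compact and decrease to $\mathcal D_0\cap\mathcal C$. Moreover, $G_n=\min_{\mathcal K_n}f_n$ is non-decreasing and at most $\inf_{\mathcal D_0\cap\mathcal C}f$. If the intersection is empty, then $\mathcal K_n$ is eventually empty. Otherwise, an accumulation point $d$ of minimizers lies in every $\mathcal K_n$, and $f(d)=\lim_nG_n$ because $f_n\to f$ uniformly. ∎

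### Proof of Lemma 4.1

Let $(d,y,\sigma,e)$ be feasible to $(\mathrm{INV}^{n,k})$, let $x\in F$, and put $h\triangleq x-x^*$. The first $N_n$ rows vanish beyond column $M_n$, so
$$\sum_{j\le M_n}h_j\sum_{i\le N_n}a_{ij}y_i=\sum_{i\le N_n}y_i(Ah)_i=0.$$
Using (2), $\sigma\cdot x\ge0$, and (3), we obtain
$$d\cdot h=\sigma\cdot h+e\cdot h\ge-\sigma\cdot x^*-\|e\|\|h\|_*\ge-\frac{\max(1,\|h\|_*)}{k}.\tag{8}$$

The map $d\mapsto d\cdot h$ is continuous on $\mathcal B$. Hence every accumulation point of $(d^\nu)$ lies in $\mathcal D$. It lies in $\mathcal C$ because each coordinate is eventually subject to (4).

For $k=\infty$, (8) gives $d\in\mathcal D$ directly. If $0\in\mathcal C$, the appended zeros respect the bounds, so $d\in\mathcal C$. ∎

### Proof of Corollary 4.2

Suppose that the LPs are feasible for infinitely many $k$. Their optimal cost vectors lie in the compact set $\mathcal B$, and $f$ takes the values $R_{n(k),k}+\tau_{n(k)}$ at them. Along any convergent subsequence, the limit $d$ lies in $\mathcal D\cap\mathcal C$ by Lemma 4.1, and $R_{n(k),k}\to f(d)\ge R$.

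This proves the lower bound, and it shows that the LPs are eventually infeasible when $R=\infty$. If $R<\infty$ and the upper limit is at most $R$, then the values converge to $R$ and every such $d$ has $f(d)=R$. ∎

### Proof of Lemma 4.3

For $n\ge k$, let $H_n$ be the set of sequences $h$ satisfying
$$\|h\|_*\le1,\qquad h\ge-x^*,\qquad (Ah)_i=0\quad(i\le N_n),\tag{9}$$
$$d^{[M_m]}\cdot h\le-1/k\qquad(k\le m\le n).\tag{10}$$
Each row of $A$ is finitely supported, so by Lemma 2.2 the sets $H_n$ are compact. They are also decreasing. A point $h$ in all of them would satisfy $x^*+h\in F$ and $d\cdot h\le-1/k$, contrary to $d\in\mathcal D$. Hence $H_n=\emptyset$ for some $n$, which we fix.

Let $\Omega$ be the set of $h\in\Re^{M_n}$ satisfying (9). It is a polytope containing $0$, and none of its points satisfies (10). Thus
$$\min_{h\in\Omega}\ \max_{k\le m\le n}d^{[M_m]}\cdot h\ge-1/k.$$
By the finite-dimensional minimax theorem, some convex combination $g$ of $d^{[M_k]},\dots,d^{[M_n]}$ satisfies $\min_{h\in\Omega}g\cdot h\ge-1/k$. We have $g_j=d_j$ for $j\le M_k$, and every $g_j$ lies between $0$ and $d_j$. So $g$ satisfies (4) and (5).

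Let $A_n$ be the leading $N_n\times M_n$ block of $A$. Dualizing the last two constraints in (9), finite LP duality gives
$$\begin{aligned}\min_{h\in\Omega}g\cdot h&=\max_{y,\ \sigma\ge0}\ \min_{h\in\Re^{M_n},\,\|h\|_*\le1}\big[(g-A_n^Ty-\sigma)\cdot h-\sigma\cdot x^*\big]\\&=\max_{y,\ \sigma\ge0}\big[-\|g-A_n^Ty-\sigma\|-\sigma\cdot x^*\big].\end{aligned}$$
A maximizer $(y,\sigma)$, together with $e\triangleq g-A_n^Ty-\sigma$, satisfies (2) and (3) for the cost vector $g$. ∎

### Proof of Lemma 4.4

Let $\phi_1,\dots,\phi_{n+1}\in[0,1]$ with $\phi_{n+1}=0$. For $i\le N_n$ and $j\le M_n$, put
$$y_i'\triangleq\phi_{r(i)}y_i,\qquad \sigma_j\triangleq\phi_{t(j)}\big(d_j-(A^Ty)_j\big).$$
Then $\sigma\ge0$ and $x^*\cdot\sigma=0$. Writing $t=t(j)$ and using (1), we get
$$\sum_{i\le N_n}a_{ij}y_i'+\sigma_j=\phi_td_j+(\phi_t-\phi_{t+1})\zeta_j(y).\tag{11}$$

*Part 1.* Take $\phi_t\triangleq\min\{1,(n+1-t)/(n+1-k)\}$, and set
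$$g_j\triangleq\phi_td_j,\qquad e_j\triangleq-(\phi_t-\phi_{t+1})\zeta_j(y).$$
Then (11) is (2) for $g$. Since $\phi_t=1$ for $t\le k$, we have $g_j=d_j$ for $j\le M_k$, and (4) and (5) hold. The lattice property gives $\|e\|\le\Gamma/(n+1-k)\le1/k$, which is (3).

*Part 2.* Take $\phi_t\triangleq1-\theta^{\,n+1-t}$. Since $(1-\theta)/\theta=1/\kappa$, we have $\phi_t-\phi_{t+1}=(1-\phi_t)/\kappa$. The right side of (11) becomes
$$g_j\triangleq\phi_td_j+(1-\phi_t)\,\zeta_j(y)/\kappa.$$
This is a convex combination of two points of $[l_j,u_j]$. Hence $g\in\mathcal F_{n,\infty}$, with $e=0$, and $|g_j-d_j|\le(1-\phi_t)(u_j-l_j)$. ∎

### Proof of Theorem 4.5

*Part 1.* By (6), $R_{n,k}+\tau_n=\min_{\mathcal F_{n,k}}f$ is non-increasing in $n\ge k$. So $L_k\triangleq\lim_nR_{n,k}$ exists in $[0,\infty]$. Applying Corollary 4.2 to a schedule with $R_{n(k),k}\le L_k+1/k$ gives $\liminf_kL_k\ge R$. If $R=\infty$, every schedule is convergent and we are done.

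Otherwise, let $\bar d$ solve (INV). Lemma 4.3 gives $n_k\ge k$ and $g^k\in\mathcal F_{n_k,k}$ agreeing with $\bar d$ on the first $k$ stages. Then $g^k\to\bar d$ in $\mathcal B$, so $f(g^k)\to R$. By (6),
$$R_{n,k}\le f(g^k)\qquad\text{for all }n\ge n_k.$$
It follows that $\limsup_kL_k\le R$. By Corollary 4.2, every schedule with $n(k)\ge n_k$ is convergent.

For the last assertion, fix a metric for the product topology. Choose $n(k)\ge n_k$ so that an optimal cost vector of $(\mathrm{INV}^{n(k),k})$ is within $1/k$ of $d^k$. The two sequences have the same accumulation points, and this schedule is convergent.

*Part 2.* Let $d\in\mathcal C$ have a certificate $y$. The truncations of $(y,d)$ are feasible to every $(\mathrm G^n)$. Since $|\zeta(y)|\le|A|^T|y|$, Lemma 2.2 shows that $\Gamma\triangleq\sup_m\|\zeta(y)^{[m]}\|$ is finite.

For large $k$ we have $n(k)\ge(\Gamma+1)k$. Lemma 4.4(1) then gives $g^k\in\mathcal F_{n(k),k}$ with $g^k\to d$. Hence $\limsup_kR_{n(k),k}\le f(d)$. Take the infimum over $d$ and apply Corollary 4.2.

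*Part 3.* Let $(y,d)$ be any feasible solution to $(\mathrm G^n)$ satisfying the bounds on $\zeta$, and let $g$ be as in Lemma 4.4(2). Then $(\mathrm{INV}^{n,\infty})$ is feasible. By Lemma 4.1, $\hat d\in\mathcal D\cap\mathcal C$, and so
$$R\le f(\hat d)\le f(g)=f_n(g)+\tau_n\le f_n(d)+\Delta_n.$$
Taking $(y,d)$ to be the truncation of the certified optimal solution gives $f_n(d)\le R$. Taking it to be the stated optimal solution to $(\mathrm G^n)$ gives $f_n(d)=G_n$, and $G_n\le R$ by Proposition 3.2. Finally, $\Delta_n\to0$ by dominated convergence. ∎

### Proof of Theorem 5.1

Let $Z=l_\infty$, so that $X=l_1$. For $\xi\in(0,1]^{\mathbb N}$, consider the constraints and solution
$$x_i-2x_{i+1}=2^{-i}(\xi_i-\xi_{i+1})\quad(i\ge1),\qquad x_j^*=2^{-j}\xi_j.$$
Take $c_j^*=1$, $w_j=2^{-j}$, and $\mathcal C=[-1,1]^{\mathbb N}$. Put $\xi_{\inf}\triangleq\inf_j\xi_j$ and $\mu(d)\triangleq\sum_j2^{-j}d_j$. Then
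$$F=\big\{(2^{-j}(\xi_j+\alpha))_j:\alpha\ge-\xi_{\inf}\big\},\qquad f(d)=1-\mu(d)\ \text{ on }\mathcal C.$$
If $\xi_{\inf}>0$, then $\mathcal D=\{\mu=0\}$ and $R=1$. If $\xi_{\inf}=0$, then $\mathcal D=\{\mu\ge0\}$ and $R=0$.

*There is no duality gap.* If $\mu(d)<0$, then $V(P_d)=-\infty$, and $V(D_d)=-\infty$ by weak duality. If $\mu(d)\ge0$, then $V(P_d)=d\cdot x^*-\mu(d)\xi_{\inf}$. For any $m$, put
$$d'\triangleq d-2^m\mu(d)\mathbf 1_m,\qquad y_i\triangleq-\sum_{j>i}2^{i-j}d_j'\quad(i\ge0).$$
This $y$ is bounded, hence in $Y$, and $y_0=-\mu(d')=0$. Therefore $(A^Ty)_j=y_j-2y_{j-1}=d_j'\le d_j$ for all $j\ge1$. Its objective value is $d'\cdot x^*=d\cdot x^*-\mu(d)\xi_m$. Taking the supremum over $m$ gives $V(D_d)=V(P_d)$.

*No method converges.* We use the standard diagonal argument. Suppose that the outputs $\omega_\nu(\xi)$ of a finite-data method converge to $R(\xi)$ for every $\xi$. Starting from $m_0=\nu_0=0$, construct $\xi^p,\nu_p,m_p$ for $p=1,2,\dots$ as follows.

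Let $\xi^p$ agree with $\xi^{p-1}$ in the first $m_{p-1}$ coordinates. For $j>m_{p-1}$, let $\xi_j^p=1$ if $p$ is odd and $\xi_j^p=1/j$ if $p$ is even. Thus $R(\xi^p)$ is $1$ for odd $p$ and $0$ for even $p$. Choose $\nu_p>\nu_{p-1}$ with $|\omega_{\nu_p}(\xi^p)-R(\xi^p)|<1/3$. Then choose $m_p>m_{p-1}$ so large that all entries read up to this output are determined by the first $m_p$ coordinates of $\xi^p$.

The coordinatewise limit $\xi$ of $(\xi^p)$ lies in $(0,1]^{\mathbb N}$ and satisfies $\omega_{\nu_p}(\xi)=\omega_{\nu_p}(\xi^p)$ for all $p$. These outputs are alternately above $2/3$ and below $1/3$, a contradiction.

Finally, suppose that a method has outputs $d^\nu\in\mathcal C$ whose accumulation points are always optimal. By compactness, $f(d^\nu)\to R$. Since $f$ is common to the family, this would be a convergent finite-data method for $R$. ∎

### Proof of Proposition 5.2

Sufficiency is Theorem 4.5(2). For necessity, suppose that $\liminf_kn(k)/k<K<\infty$. Take the constraints $x_{i+1}-x_i=0$ for $i\ge1$, with $x^*=0$, $N_n=n$, and $M_n=n+1$ for $n\ge1$. Let
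$$c_1^*=l_1=-K,\qquad u_1=0,\qquad c_j^*=l_j=u_j=0\quad(j\ge2),\qquad w_j=2^{1-j}.$$
The constant sequence $y_i=K$ is a certificate for every $d\in\mathcal C$. Hence SD holds and $R=0$.

Every row of $A$ sums to zero. Adding the equations (2) therefore gives
$$d_1=\sum_{j\le n+1}(\sigma_j+e_j)\ge-\frac{n+1}{k}.$$
Thus $R_{n,k}\ge K-(n+1)/k$, and $\limsup_kR_{n(k),k}>0$. ∎

### Proof of Theorem 6.1

*Part 1.* The extended pair $(\hat y,\hat d)$ is bounded and satisfies (7) in every period, and $|\hat d|\le\bar c$. So $\hat d\in\mathcal D\cap\mathcal C$ and $R\le f(\hat d)$. Truncating an optimal solution to (INV) and its cost-to-go shows that $\underline R_N\le R$.

Let $(y,d)$ attain $\underline R_N$. Backward induction in the equalities of (7) gives $|y_n|\le\bar c/(1-\lambda)$ for $n\le N+1$. Put $\phi_n\triangleq1-\lambda^{N+2-n}$, and define
$$y_n'\triangleq\phi_ny_n\quad(n\le N+1),\qquad d_n'\triangleq\phi_nd_n+(1-\phi_n)(1-\lambda)\,p_ny_{n+1}\quad(n\le N).$$
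Since $\lambda(\phi_n-\phi_{n+1})=(1-\phi_n)(1-\lambda)$, we have
$$d_n'-(y_n'-\lambda p_ny_{n+1}')=\phi_n\big(d_n-(y_n-\lambda p_ny_{n+1})\big).$$
So $(y',d')$ satisfies (7) for $n\le N$. Also $|d_n'|\le\bar c$, and $|y'_{N+1}|\le\bar c$ because $\phi_{N+1}=1-\lambda$. Hence $(y',d')$ is feasible to $(\mathrm Q^N_{\bar c})$.

As $|d_n'-d_n|\le2\bar c\lambda^{N+2-n}$, it follows that
$$f_N(\hat d)\le\underline R_N+2\bar c\sum_{n\le N}W_n\lambda^{N+2-n}.$$
Each period $n>N$ adds at most $2\bar cW_n$ to $f(\hat d)$.

*Part 2.* The states are $0,+,-$, and the actions are $1,2$. The policy always chooses action 1. Let $w_n(0,1)=w_n(0,2)=W_n/2$, and let all other weights be zero.

In instance I, the states $+$ and $-$ are absorbing under both actions. From state $0$, action 2 leads to $+$. Action 1 leads to $-$ with probability $1-\lambda$ and to $+$ with probability $\lambda$. The nominal costs are $c_n^*(0,1)=\bar c$ and $c_n^*(0,2)=-\bar c$ for $n\le N$, and zero otherwise.

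Instance II is the same in periods $n\le N$. In later periods, every transition leads to $+$, and again $c_n^*(0,1)=\bar c$ and $c_n^*(0,2)=-\bar c$.

Put $\eta_n\triangleq y_n(+)-y_n(-)$. The equality in (7) at state $0$ determines $y_n(0)$. In every period of instance I, and in periods $n\le N$ of instance II, the remaining inequality at state $0$ is
$$d_n(0,1)-d_n(0,2)\le\lambda(1-\lambda)\eta_{n+1}.\tag{12}$$

In instance I, take $d_n(\pm,a)=\pm\bar c$ and $y_n(\pm)=\pm\bar c/(1-\lambda)$. The right side of (12) is then $2\lambda\bar c$. We may therefore take $d_n(0,1)=-d_n(0,2)=\lambda\bar c$ for $n\le N$, and $d_n(0,a)=0$ for $n>N$. This gives
$$R_{\mathrm I}\le\bar c(1-\lambda)\sum_{n\le N}W_n.$$

In instance II, let $d\in\mathcal D\cap\mathcal C$ have cost-to-go $y$. Then $\eta_{N+1}\le2\bar c$, and $\eta_n\le2\bar c+\lambda\eta_{n+1}$ for $n\le N$. Hence
$$\eta_{n+1}\le\frac{2\bar c\,(1-\lambda^{N+1-n})}{1-\lambda}\qquad(n\le N).$$
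Period $n$ contributes $\tfrac12W_n\big(2\bar c-d_n(0,1)+d_n(0,2)\big)$ to $f(d)$. For $n\le N$, (12) shows that this is at least $\bar cW_n(1-\lambda+\lambda^{N+2-n})$. For $n>N$, both actions have the same transitions, so $d_n(0,1)\le d_n(0,2)$ and the contribution is at least $\bar cW_n$. Summing over $n$ gives $R_{\mathrm{II}}-R_{\mathrm I}\ge\bar cE_N$. ∎

### Proof of Proposition 6.2

Use instance I with $W_1>0$. For $d\in\mathcal D\cap\mathcal C$, the cost-to-go satisfies $\eta_2\le2\bar c/(1-\lambda)$. By (12), $R\ge\bar c(1-\lambda)W_1>0$.

Now take $d=c^*$ and the unbounded prices
$$y_n(-)=0,\qquad y_n(+)=\frac{2\bar c}{1-\lambda}\,\lambda^{-n},$$
with $y_n(0)$ determined by the equality in (7). The conditions (7) hold at the states $+$ and $-$. The right side of (12) equals $2\bar c\lambda^{-n}\ge2\bar c$, so they also hold at state $0$. Every truncation of this pair is feasible to $(\mathrm G^n)$ with objective value zero. ∎
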